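# How Small Must the Loss Be? A Sharp Threshold for Calibrating Latent Graph Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network that reproduces the conditional law of its outputs exactly also recovers the law of its latent graph, under a mild injectivity condition. We determine how accurate the match must be when edges may be dependent. Consider an analytic graph convolution with $N$ nodes and $d$ channels, bounded inputs, and a maximum mean discrepancy loss with a Gaussian or rational quadratic kernel. For all but a vanishing fraction of latent distributions, calibration has a sharp threshold at the loss value
$$\exp\big(-2^{N/(2d)+o(N)}\big).$$
Above it, an almost entirely wrong distribution fits. Below it, every distribution that fits is almost correct. With Gaussian output noise, the reciprocal of this value is a sharp sample-size threshold, attained by minimizing the empirical loss. The exponent $N/(2d)$ is half of what an argument at a single input could give.

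## 1 Introduction

Graph structure learning infers an unobserved adjacency matrix $A$ from the inputs and outputs of a predictor $y=f^*(x,A)$. When $A$ is random, the target is its distribution. Manenti, Zambon & Alippi (2025) showed that point-prediction losses can miss this target, whereas a loss $\mathcal L^{dist}$ comparing output distributions calibrates the latent graph when it vanishes. Their proof fixes an input at which $A\mapsto f^*(x,A)$ is injective, a property they verify for the layer $\sigma(Ax)$. It places no restriction on the dependence between edges.

Training stops at a positive loss, however, and latent calibration cannot be checked on held-out data. So how small must $\mathcal L^{dist}$ be to certify calibration? We answer this question for the same layer and the same loss, the maximum mean discrepancy (MMD). Our contributions are:

1. For every analytic graph neural network (GNN), a doubly exponentially small loss is compatible with almost complete miscalibration [Section 4].
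2. For $\sigma(Ax)$, we locate the threshold for a typical latent distribution. We also show that almost all eigenvalues of the loss lie at that scale [Section 5].
3. With output noise, we prove an all-or-nothing threshold in the sample size [Section 6.1].
4. The second exponential disappears for independent edges, and also when the energy distance is used on noiseless outputs [Section 6.2].

The main difficulty is the positive half of item 2. There we show that varying the input has the same effect as access to $A^\top$, although the network only ever multiplies by $A$.

## 2 Related Work

**Calibration of latent graphs.** The closest result is Theorem 5.2 of Manenti et al. (2025), which concerns zero loss. Their experiments use independent edges. Such models have limited expressive power (Chanpuriya et al., 2021), which motivates studying the theorem in its full generality.

**Mixtures and random coefficients.** With the identity activation, the model is a multivariate random coefficient regression (Beran & Hall, 1992). Gaillac & Gautier (2022) obtain minimax rates for regressors of limited variation, for densities in fixed dimension. For mixtures with a fixed number $s$ of unknown atoms, the rate is $n^{-1/(4s-2)}$ and is governed by $2s-1$ moments (Heinrich & Kahn, 2018; Wu & Yang, 2020). Here $s=2^{N^2}$ grows, and the arithmetic structure of the atoms makes moments of order about $2^{N/(2d)}$ decisive.

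**Techniques.** Deriving instability from analyticity by counting dimensions is classical (Mandache, 2001). Amsel et al. (2025) show that two-sided matrix-vector queries are stronger than one-sided ones. They count real-valued queries, whereas we need the sharp number of bits. For this we combine random binning (Slepian & Wolf, 1973) with an inequality in the spirit of discrete entropy power inequalities (Haghighatshoar et al., 2014). Generalized Wronskians, and the comparison of a determinant's degree with its vanishing order, come from number theory (Roth, 1955; Shidlovskii, 1989). Binyamini et al. (2026) apply Wronskian degrees to univariate Gaussian mixtures.

We know of no earlier determination of the threshold, or of its doubly exponential order.

## 3 Problem Formulation

Let $\mathcal A=\{0,1\}^{N\times N}$ and $s=|\mathcal A|=2^{N^2}$. Data follow
$$A\sim P^*,\qquad y=f^*(x,A),$$
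where $x\in\mathbb R^{N\times d_{in}}$ is independent of $A$ and $y\in\mathbb R^{N\times d_{out}}$. As in the zero-loss theorem, $f^*$ is known. The model may use any distribution $P$ on $\mathcal A$.

**Assumption 3.1.** The entries of $x$ are i.i.d. with bounded support and a density bounded below near $0$. The kernel is $\kappa(y,y')=\mathbb E_\tau e^{-\tau\|y-y'\|^2}$, where the random variable $\tau>0$ has a finite exponential moment.

This covers the Gaussian kernel and the rational quadratic kernel, for which $\tau$ is Gamma distributed.

**Assumption 3.2.** We have $d_{in}=d_{out}=d$ and $f^*(x,A)=\sigma(Ax)$. The activation $\sigma$ extends holomorphically to a strip around $\mathbb R$, has at most linear growth there, and satisfies $\sigma'(0)\ne0$.

Examples are the identity, tanh, the logistic function and softplus. The widths, the activation, and the laws of $\tau$ and of an input entry stay fixed as $N\to\infty$. Constants $c,C>0$ do not depend on $N$ and may change between lines. All statements are for sufficiently large $N$.

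**Losses.** For $\mu\in\mathbb R^{\mathcal A}$, put
$$\mathcal Q(\mu)=\mu^\top K\mu,\qquad K_{AB}=\mathbb E_x\,\kappa\big(f^*(x,A),f^*(x,B)\big).$$
The expected squared MMD between output laws is $\mathcal L^{dist}(P)=\mathcal Q(P-P^*)$. We measure calibration in total variation, $\mathcal L^{cal}(P)=\frac12\|P-P^*\|_1$.

**Certified calibration.** The guarantee provided by a loss value $\lambda$ is
$$\mathcal W(\lambda)=\sup\{\mathcal L^{cal}(P):\mathcal L^{dist}(P)\le\lambda\}.$$
The zero-loss theorem says that $\mathcal W(0)=0$. Throughout, we write
$$\delta(t)=\exp(-2^{tN}),\qquad t_*=\frac1{2d},\qquad m=Nd .$$

## 4 Limitations of Approximate Distribution Matching

Fix a cube $[-R,R]^{N\times d_{in}}$ containing the inputs. Call $f^*$ *analytic* if every $f^*(\cdot,A)$ extends holomorphically to the complex $N^{-C}$-neighborhood of this cube in the sup norm, with entries bounded by $N^C$. This includes message-passing networks of fixed depth, width and weights, with activations as in Assumption 3.2.

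**Proposition 4.1.** *Let Assumption 3.1 hold, let $f^*$ be analytic, and let $0<t<1/(d_{in}+d_{out})$. Then, for some $c>0$:*

*(a) $\mathcal Q(\mu)\le\delta(t)\|\mu\|_2^2$ on a subspace of codimension at most $s^{1-c}$.*

*(b) For every $P^*$, some $P$ supported on at most $s^{1-c}$ graphs has $\mathcal L^{dist}(P)\le\delta(t)$.*

The proof is in Appendix A.1. If, for example, $P^*$ has independent edges of probability $1/2$, the distribution in (b) has $\mathcal L^{cal}\ge1-s^{-c}$.

The proposition also applies with $d_{in}=0$, which corresponds to a frozen input. For the layer $\sigma(Ax)$, the loss at one input therefore certifies nothing even at level $\delta(2t_*-\varepsilon)$, whether or not injectivity holds there.

## 5 The Calibration Threshold

We now show that the dimension count behind Proposition 4.1 is tight.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon<t_*$. There is $c>0$ such that:*

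*(a) If $P^*$ is drawn uniformly from the probability simplex over $\mathcal A$, then with probability $1-o(1)$,*
$$\mathcal W\big(\delta(t_*-\varepsilon)\big)\ge1-2^{-cN}\qquad\text{and}\qquad\mathcal W\big(\delta(t_*+\varepsilon)\big)\le2^{-cN}.$$

*(b) All but a fraction $2^{-cN}$ of the eigenvalues of $K$ lie in $[\delta(t_*+\varepsilon),\delta(t_*-\varepsilon)]$.*

*(c) For every $P^*$, $\mathcal W\big(\delta(2t_*+\varepsilon)\big)\le2^{-cN}$.*

Part (a) controls all approximate minimizers at once, so it does not depend on the training method. Part (b) involves no prior, since $2K$ is the Hessian of $\mathcal L^{dist}$ for every $P^*$. The proof, in Appendix A.6, combines the three steps below.

### 5.1 Two-Sided Sums Need Half as Many Bits

For $Ax$ to determine most binary matrices, an integer vector $x$ needs about $N$ bits per entry. Adding column sums halves this.

**Proposition 5.2.** *For every $\varepsilon>0$ there is $c>0$ with the following property. There are vectors $x,u$ of nonnegative integers at most $2^{(1/2+\varepsilon)N}$ such that $A\mapsto(Ax,A^\top u)$ is injective on a set of at least $(1-2^{-cN})s$ matrices.*

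The constant $1/2$ is optimal by counting. The analogue over $\mathbb F_2$ is false, because $N/2$ products on each side leave a kernel of dimension at least $N^2/4$. The real numbers enter through the following inequality, in which entropies are in bits.

**Lemma 5.3.** *Let $B$ be a real matrix with $w$ columns. Let $a$ be uniform on $\{0,1\}^w$, and let $J$ be a uniform subset of the columns. Then*
$$H(Ba)\ \ge\ \mathbb E_J\,H(B_Ja_J)+\tfrac12\operatorname{rank}B .$$

Equality holds for the identity matrix. The proofs are in Appendices A.2 and A.3.

### 5.2 From Two-Sided Sums to Output Moments

Define a matrix $M_k$ with columns indexed by $A\in\mathcal A$. Its rows are indexed by multi-indices $\alpha,\beta\in\mathbb N^m$ with $|\alpha|=|\beta|\le k$, and its entries are
$$(M_k)_{(\alpha,\beta),A}=\partial_x^\beta(Ax)^\alpha .$$
By the product rule, these are integers in $[0,k!]$. The vector $M_kP$ encodes the moments of $Ax$ up to order $k$, as polynomials in $x$.

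**Lemma 5.4.** *Let $X,U\in\mathbb Z^{N\times d}$. Suppose that $A\mapsto(AX,A^\top U)$ maps $S\subseteq\mathcal A$ injectively into $\{0,\dots,q\}^{2m}$. Then, for $k\ge2mq$,*
$$\operatorname{rank}M_k\ge|S|\,(1-2mq/k).$$

The transpose appears because $\langle u,Ax\rangle$, the exponent in the moment generating function, has gradient $(Ax,A^\top u)$. See Appendix A.4.

### 5.3 From Output Moments to the Loss

**Lemma 5.5.** *Under Assumptions 3.1 and 3.2, for all $k\ge1$ and $\|\mu\|_1\le2$,*
$$\|M_k\mu\|_\infty\le(kN)^{Ck}\,\mathcal Q(\mu)^{c/N}.$$

The proof is in Appendix A.5. Since $M_k$ is an integer matrix, its large rank forces most of its singular values to be reasonably large. Lemma 5.5 transfers this to the loss. For a typical $P^*$, the constraint $P\ge0$ blocks the few remaining directions.

## 6 Consequences for Learning

### 6.1 Sample Complexity

Suppose we observe $n$ independent pairs $(x_i,y_i)$, where each $y_i$ is corrupted by independent $\mathcal N(0,\varsigma^2I)$ noise and $\varsigma>0$ is fixed and known. The empirical loss is
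$$\widehat{\mathcal L}(P)=\frac1n\sum_{i=1}^n\Big(\mathbb E\,\kappa(\hat y_i,\hat y_i')-2\,\mathbb E\,\kappa(y_i,\hat y_i)\Big).$$
The expectations are over independent noisy model outputs $\hat y_i,\hat y_i'$ at $x_i$.

**Theorem 6.1.** *In the setting of Theorem 5.1(a), each of the following holds with probability $1-o(1)$ over $P^*$ and the data.*

*(a) If $n\ge\exp(2^{(t_*+\varepsilon)N})$, every minimizer of $\widehat{\mathcal L}$ has $\mathcal L^{cal}\le2^{-cN}$.*

*(b) If $n\le\exp(2^{(t_*-\varepsilon)N})$, the distribution returned by any given estimator has $\mathcal L^{cal}\ge1/e-\varepsilon$.*

Ignoring the data and returning the uniform distribution gives error $1/e+o(1)$. Below the threshold, the data therefore bring no asymptotic improvement. See Appendix A.7.

### 6.2 Comparison of Models and Loss Functions

**Proposition 6.2.** *Under Assumptions 3.1 and 3.2, without noise, the following hold for all $P$ and $P^*$.*

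*(a) Each edge probability under $P$ is within $N^C\mathcal L^{dist}(P)^{c/N}$ of its value under $P^*$.*

*(b) The expected energy distance between the output laws is at least $2^{-N^2-CN\log N}\mathcal L^{cal}(P)^2$.*

By (a), a loss of $N^{-CN}$ suffices when both distributions have independent edges. Our results thus do not conflict with the experiments of Manenti et al. (2025).

In those experiments, the MMD and the energy distance calibrate equally well. For general latent distributions, (b) shows that the loss values at which they certify calibration differ by a doubly exponential factor. By Theorem 6.1, output noise removes any resulting advantage in sample size. The proof is in Appendix A.8.

## 7 Conclusions

For an analytic graph convolution, certifying a typical joint edge distribution requires an MMD loss of $\exp(-2^{N/(2d)+o(N)})$, and this suffices. Both additional channels and variation in the input reduce the exponent.

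For the worst-case $P^*$, Theorem 5.1 only places the exponent between $N/(2d)$ and $N/d$, and we have not closed this gap. We also do not treat unbounded inputs or non-analytic activations such as ReLU.

## A Proofs of the Theoretical Results

Let $\omega=\sqrt{2\tau}\,g$, with $g$ a standard Gaussian vector in the output space. Then $\kappa(y,y')=\mathbb E e^{i\langle\omega,y-y'\rangle}$, and so
$$\mathcal Q(\mu)=\mathbb E_{\omega,x}\Big|\sum_A\mu_A\,e^{i\langle\omega,f^*(x,A)\rangle}\Big|^2.\tag{1}$$
Splitting on the event $\tau>T$ gives $\mathbb P(\|\omega\|_\infty>T)\le CNe^{-cT}$. Restricting $\tau$ to a compact interval of positive probability shows that $\omega$ has density at least $c^N$ on $\{\|\omega\|_\infty\le1\}$.

### A.1 A small loss does not guarantee calibration

*Proof of Proposition 4.1.* Put $T=N2^{tN}$ and $\ell=N(d_{in}+d_{out})$. Rescale the box $\|\omega\|_\infty\le T$, $\|x\|_\infty\le R$ to $[-1,1]^\ell$.

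For a suitable $\rho=N^{-C}$, each function $e^{i\langle\omega,f^*(x,A)\rangle}$ is holomorphic on the product of the Bernstein ellipses of parameter $1+\rho$. It is bounded there by $e^{TN^C}$. By Cauchy's estimate, its tensor Chebyshev coefficient of index $\alpha$ is at most $2^\ell e^{TN^C}(1+\rho)^{-|\alpha|}$ in modulus.

Truncating to degree less than $k$ in each variable thus causes an error of at most
$$e^{TN^C}\,\ell\,(4/\rho)^\ell\,(1+\rho)^{-k}.$$
This is at most $e^{-T}$ for $k=\lceil TN^{C'}\rceil$ with $C'$ large.

Let $\Phi(A)\in\mathbb R^{2k^\ell}$ list the real and imaginary parts of the retained coefficients. Note that
$$2k^\ell+1=2^{t(d_{in}+d_{out})N^2+O(N\log N)}\le s^{1-c}.$$
If $\sum_A\mu_A\Phi(A)=0$, then (1) gives
$$\mathcal Q(\mu)\le\|\mu\|_1^2\,(e^{-2T}+CNe^{-cT})\le\|\mu\|_1^2\,\delta(t)/s .$$
Since $\|\mu\|_1^2\le s\|\mu\|_2^2$, this proves (a). By Carathéodory's theorem, some $P$ with at most $2k^\ell+1$ atoms satisfies $\mathbb E_P\Phi=\mathbb E_{P^*}\Phi$. This proves (b). ∎

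### A.2 Erasing half of the bits costs half of the rank

*Proof of Lemma 5.3.* After an affine change, we may take $a$ uniform on $\{\pm1\}^w$. For a fixed set $J$, write
$$Y=B_Ja_J,\qquad h(J)=H(Y),\qquad r(J)=\operatorname{rank}B_J,\qquad \hat a=\mathbb E[a_J\mid Y].$$
Let $\gamma=1/(2\ln2)<1$. For $j\in J$, Pinsker's inequality gives
$$h(J)-h(J\setminus j)=I(a_j;Y)\ge\gamma\,\mathbb E\hat a_j^2 .$$
If deleting column $j$ lowers the rank, then $Y$ determines $a_j$, so $I(a_j;Y)=\mathbb E\hat a_j^2=1$. In all cases, therefore,
$$h(J)-h(J\setminus j)\ge\gamma\,\mathbb E\hat a_j^2+(1-\gamma)\big(r(J)-r(J\setminus j)\big).\tag{2}$$
Let $\Pi$ be the orthogonal projection onto the row space of $B_J$. Since $\Pi a_J$ is a function of $Y$,
$$\mathbb E\|\hat a\|^2\ge\mathbb E\|\Pi\hat a\|^2=\mathbb E\|\Pi a_J\|^2=r(J).\tag{3}$$

Now let $J$ contain each index independently with probability $p$. Let $\bar h(p)$ and $\bar r(p)$ be the means of $h(J)$ and $r(J)$. Differentiating gives $p\,\bar h'(p)=\mathbb E\sum_{j\in J}\big(h(J)-h(J\setminus j)\big)$, and likewise for $\bar r$. Summing (2), using (3), and integrating yields
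$$\bar h(1)-\bar h(\tfrac12)\ \ge\ \int_{1/2}^1\Big(\gamma\,\frac{\bar r(p)}p+(1-\gamma)\,\bar r'(p)\Big)dp .\tag{4}$$

Rank is monotone and submodular, so $\bar r$ is nondecreasing and concave, with $\bar r(0)=0$. It is therefore a nonnegative mixture of the functions $\min(vp,1)$, $v\ge1$, with total weight $\bar r(1)=\operatorname{rank}B$.

The right side of (4) is linear in $\bar r$. For $\min(vp,1)$ with $v\ge2$, it equals $\gamma\ln2=\frac12$. For $1\le v\le2$, it equals $1-\frac v2+\frac12\log_2v$. This is at least $\frac12$, because $\log_2v\ge v-1$ on $[1,2]$. ∎

### A.3 Two-sided sums determine most graphs

*Proof of Proposition 5.2.* Fix an even integer $w$, large in terms of $\varepsilon$. Let $a$ be uniform on $\{0,1\}^w$.

**Step 1: weights for a short row.** We find $\xi\in\{1,\dots,2^{w/2}\}^w$ such that:

(i) every nonzero $v\in\{0,\pm1\}^w$ orthogonal to $\xi$ has more than $w/20$ nonzero entries;

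(ii) $\mathbb E_JH(\xi_J\cdot a_J)\ge w/2-\sqrt w$, for $J$ a uniform subset.

Draw $\xi$ uniformly. A fixed nonzero vector is orthogonal to $\xi$ with probability at most $2^{-w/2}$. At most $2^{0.34w}$ vectors in $\{0,\pm1\}^w$ have support of size at most $w/20$. So (i) fails with probability at most $2^{-0.16w}$.

For fixed $J$ and $a_J$, the expected number of binary vectors on $J$ with the same weighted sum is at most $1+2^{|J|-w/2}$. By Jensen's inequality,
$$\mathbb E_{\xi,J}\,H(a_J\mid\xi_J\cdot a_J)\le1+\mathbb E\,(|J|-w/2)_+\le1+\sqrt w/4\le\sqrt w/2 .$$
By Markov's inequality, (ii) holds with probability at least $1/2$. Fix a $\xi$ satisfying both conditions.

**Step 2: subspaces orthogonal to $\xi$ contain few neighbors.** Let $V\subseteq\xi^\perp$ have dimension $r\ge1$, and put $n_V(a)=|(a+V)\cap\{0,1\}^w|$. We claim that
$$\mathbb E\log_2n_V(a)\le(\tfrac12+\tfrac\varepsilon4)\,r.\tag{5}$$
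Choose $B$ with kernel $V$ and with $\xi$ among its rows. Lemma 5.3 and (ii) give $H(Ba)\ge w/2-\sqrt w+(w-r)/2$. Hence
$$\mathbb E\log_2n_V(a)=w-H(Ba)\le r/2+\sqrt w .$$
This proves (5) for $r\ge w/40$.

Suppose instead that $r<w/40$. Some projection onto $r$ coordinates is injective on $V$. So $n_V\le2^r$, and $V$ contains at most $3^r$ vectors of $\{0,\pm1\}^w$. By (i), each nonzero such vector $v$ satisfies $\mathbb P(a+v\in\{0,1\}^w)\le2^{-w/20}$. Thus $\mathbb P(n_V>1)\le(3/4)^{w/40}\le1/2$, which gives (5).

**Step 3: weights for the columns.** Let $\Gamma$ be a uniform $N\times w$ binary matrix with rows $a_i$. Let $u$ be independent and uniform on $\{1,\dots,q\}^N$, where $q=\lfloor2^{(1/2+\varepsilon)N}\rfloor$. Call a binary matrix $\Gamma'\ne\Gamma$ a *rival* if $\Gamma'\xi=\Gamma\xi$ and $u^\top\Gamma'=u^\top\Gamma$.

For a rival, the row space $V$ of $\Gamma'-\Gamma$ lies in $\xi^\perp$ and is spanned by $\{0,\pm1\}$-vectors. The number of such spaces depends only on $w$. By (5) and Hoeffding's inequality, with probability at least $1-e^{-cN}$, all of them satisfy
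$$\prod_{i=1}^Nn_V(a_i)\le2^{(1/2+\varepsilon/2)N\dim V}.$$
This product bounds the number of $\Gamma'$ for which $\Gamma'-\Gamma$ has row space $V$. Each such $\Gamma'$ satisfies $u^\top(\Gamma'-\Gamma)=0$ with probability at most $q^{-\dim V}$. By a union bound, a rival exists with probability at most $2^{-cN}$.

**Step 4: assembling the strips.** Split $A$ into $L=\lfloor N/w\rfloor$ strips of $w$ columns, with fewer than $w$ columns left over. By a union bound and averaging, there is a $u$ for which all but a fraction $2^{-cN}$ of the matrices have no strip with a rival.

Let $b=w2^{w/2}+1$. Define $x$ to be $b^j\xi$ on strip $j=0,\dots,L-1$, and $b^L(1,2,4,\dots)$ on the leftover columns. The base-$b$ expansion of $Ax$ reveals $\Gamma\xi$ for every strip $\Gamma$, and it reveals the leftover columns. So $(Ax,A^\top u)$ determines $A$ whenever no strip has a rival. Finally, $\|x\|_\infty\le b^L2^w\le2^{(1/2+\varepsilon)N}$. ∎

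### A.4 The moment matrix has nearly full rank

*Proof of Lemma 5.4.* Write $z=(u,x)$ and $\phi_A(z)=\langle u,Ax\rangle$, so that $\nabla\phi_A=(Ax,A^\top u)$. Put $z^0=(U,X)$ and $k_0=2mq$.

The monomials of degree at most $q$ in each variable span all functions on $\{0,\dots,q\}^{2m}$. Hence there is a set $\mathcal I$ of $|S|$ multi-indices, each of order at most $k_0$, such that
$$\det\big(\nabla\phi_A(z^0)^\gamma\big)_{\gamma\in\mathcal I,\,A\in S}\ne0 .\tag{6}$$

By induction, $\partial^\gamma e^{\phi_A}=p_{\gamma,A}\,e^{\phi_A}$ for a polynomial $p_{\gamma,A}$ of degree at most $|\gamma|$. Its homogeneous part of degree $|\gamma|$ is $(\nabla\phi_A)^\gamma$. Consider the generalized Wronskian
$$W=\det\big(\partial^\gamma e^{\phi_A}\big)_{\gamma\in\mathcal I,\,A\in S}=\det(p_{\gamma,A})\prod_{A\in S}e^{\phi_A}.$$
The polynomial $\det(p_{\gamma,A})$ has degree at most $\sum_{\gamma\in\mathcal I}|\gamma|\le|S|k_0$. Its homogeneous part of degree $\sum|\gamma|$ is nonzero, by (6). So $W$ vanishes at the origin to order at most $|S|k_0$.

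Let $h$ be the dimension of the space of vectors $\mu$ supported on $S$ with $M_k\mu=0$. At the origin, $\partial_u^\alpha\partial_x^\beta e^{\phi_A}$ equals $\partial_x^\beta(Ax)^\alpha$ if $|\alpha|=|\beta|$, and is zero otherwise. For each such $\mu$, the function $\sum_A\mu_Ae^{\phi_A}$ therefore vanishes to order greater than $2k$.

After a constant invertible change of columns, $h$ columns of the Wronskian matrix vanish to order at least $2k-k_0\ge k$. It follows that $hk\le|S|k_0$. Since $\operatorname{rank}M_k\ge|S|-h$, the lemma follows. ∎

### A.5 The loss controls the moments

*Proof of Lemma 5.5.* Put $r=N^{-2}$ and
$$G(\omega,x)=\sum_A\mu_A\exp\big(i\langle r\omega,\ \sigma(rAx)-\sigma(0)\rangle\big).$$
On the unit polydisc of $\mathbb C^{2m}$, each exponent has modulus at most $1$. So $G$ is holomorphic there and $|G|\le6$. Restricting (1) to $[-r,r]^{2m}$ gives
$$\int_{[-1,1]^{2m}}|G|^2\le N^{CN}\mathcal Q(\mu).\tag{7}$$

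Let $\Delta$ be the maximum of $|G|$ on $[-\frac12,\frac12]^{2m}$. On this cube, all first partial derivatives are at most $12$ in modulus. Hence $|G|\ge\Delta/2$ on a subcube of side $\Delta/(48m)$, and (7) yields
$$\Delta\le N^C\mathcal Q(\mu)^{1/(2m+2)}.$$

We use the two-constants theorem (Ransford, 1995) in the following form. There is an absolute constant $\theta\in(0,1)$ such that a holomorphic function bounded by $6$ on the unit disc, and by $\Delta$ on $[-\frac12,\frac12]$, is bounded by $6\Delta^\theta$ on the disc of radius $\frac12$.

Apply this to $z\mapsto G(zv)$ for $v\in[-1,1]^{2m}$. By Cauchy's estimate, the degree-$j$ homogeneous part of $G$ is at most $6\cdot2^j\Delta^\theta$ in modulus on that cube. The polarization identity then gives
$$|\partial^\gamma G(0)|\le6\,(2j)^j\Delta^\theta\qquad\text{for }|\gamma|=j .$$

Finally, let $|\alpha|=|\beta|=j\le k$. Each of the $j$ factors in $(\sigma(rAx)-\sigma(0))^\alpha$ vanishes at $x=0$, so only their linear terms contribute to the $\beta$-derivative. Thus
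$$\partial_\omega^\alpha\partial_x^\beta G(0)=\big(ir^2\sigma'(0)\big)^j\,(M_k\mu)_{(\alpha,\beta)} .$$
The last three displays prove the lemma. ∎

### A.6 A sufficiently small loss guarantees calibration

*Proof of Theorem 5.1.*

**Step 1: an exceptional subspace.** We construct a subspace $\mathcal E\subseteq\mathbb R^{\mathcal A}$, independent of $P^*$, with $\dim\mathcal E\le\eta s$ for some $\eta=2^{-cN}$, such that
$$\|\mu\|_1\le2\ \text{ and }\ \mathcal Q(\mu)\le\delta(t_*+\varepsilon)\quad\Longrightarrow\quad\operatorname{dist}_2(\mu,\mathcal E)\le s^{-2}.\tag{8}$$

Let $\zeta=\varepsilon/6$, and take $x,u$ from Proposition 5.2 with parameter $\zeta/2$. Write their entries with $d$ digits in base $\lfloor2^{(1/2+\zeta/2)N/d}\rfloor+1$. Let $X,U\in\mathbb Z^{N\times d}$ be the matrices of digits. Then $(AX,A^\top U)$ determines $(Ax,A^\top u)$, and its entries are at most $q=\lfloor2^{(t_*+\zeta)N}\rfloor$.

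Take $k=\lceil2^{(t_*+2\zeta)N}\rceil$ and $M=M_k$. Lemma 5.4 gives $\dim\ker M\le2^{-cN}s$. Moreover,
$$\ln\|M\|\le\ln\big(k!\,(k+1)^m\sqrt s\big)\le2^{(t_*+3\zeta)N}.$$

The product of the nonzero eigenvalues of $M^\top M$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer. If $b$ nonzero singular values of $M$ are below $\delta(t_*+4\zeta)$, taking logarithms gives
$$0\le s\,2^{(t_*+3\zeta)N}-b\,2^{(t_*+4\zeta)N}.$$
Hence $b\le2^{-\zeta N}s$.

Let $\mathcal E$ be spanned by $\ker M$ and the right singular vectors of these $b$ values. For $\mu$ as in (8), Lemma 5.5 gives $\|M\mu\|_2\le\delta(t_*+5\zeta)$. So
$$\operatorname{dist}_2(\mu,\mathcal E)\le\delta(t_*+5\zeta)/\delta(t_*+4\zeta)\le s^{-2}.$$

**Step 2: part (b).** Suppose more than $\dim\mathcal E$ eigenvalues of $K$ were below $\delta(t_*+\varepsilon)$. The span of their eigenvectors would contain some $\mu\perp\mathcal E$ with $\|\mu\|_2=s^{-1/2}$, and thus $\|\mu\|_1\le1$. This contradicts (8). The upper bound follows from Proposition 4.1(a) and the min-max principle.

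**Step 3: part (a).** For $P^*$ uniform on the simplex and a fixed $J\subseteq\mathcal A$,
$$\mathbb P\big(P^*(A)>\lambda\text{ for all }A\in J\big)=(1-\lambda|J|)_+^{s-1}.\tag{9}$$
In particular, $\max_AP^*(A)\le3\ln s/s$ with probability $1-o(1)$. On this event, Proposition 4.1(b) gives the first inequality.

For the second inequality, define $J_v=\{A:v_A<-2\sqrt\eta/s\}$ for $v\in\mathcal E$. A family of $s$ affine functions on a space of dimension at most $D\le s$ has at most $(2es/D)^D$ sign patterns. So there are at most $\exp(CN\eta s)$ distinct sets $J_v$.

Consider one such set of size at least $\eta^{1/4}s$. By (9), $P^*$ exceeds $\sqrt\eta/s$ throughout it with probability at most $\exp(-\eta^{3/4}(s-1))$. Since $N\eta=o(\eta^{3/4})$, with probability $1-o(1)$ this happens for none of these sets.

Now let $\mathcal L^{dist}(P)\le\delta(t_*+\varepsilon)$, and put $\mu=P-P^*$. By (8), some $v\in\mathcal E$ has $\|\mu-v\|_\infty\le\sqrt\eta/s$. For $A\in J_v$, nonnegativity of $P$ gives $P^*(A)\ge-\mu_A>\sqrt\eta/s$. Hence $|J_v|<\eta^{1/4}s$. Outside $J_v$ we have $\mu_A\ge-3\sqrt\eta/s$. Therefore
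$$\mathcal L^{cal}(P)=\sum_A(-\mu_A)_+\le3\sqrt\eta+P^*(J_v)\le3\sqrt\eta+3\eta^{1/4}\ln s\le2^{-cN}.$$

**Step 4: part (c).** Split the nodes into $d$ blocks of size at most $\lceil N/d\rceil$. Let column $j$ of $X$ equal $1,2,4,\dots$ on block $j$, and zero elsewhere. Then $A\mapsto AX$ is injective with values in $\{0,\dots,q\}^m$, where now $q=2^{\lceil N/d\rceil}$.

Put $k=mq$. For $|\alpha|\le k$,
$$\Big|\sum_A\mu_A(AX)^\alpha\Big|=\Big|\sum_{|\beta|=|\alpha|}(M_k\mu)_{(\alpha,\beta)}\frac{X^\beta}{\beta!}\Big|\le e^k\|M_k\mu\|_\infty .$$
The Lagrange polynomial of a grid point has degree $k$, and the absolute values of its coefficients sum to at most $(q+1)^k$. Together with Lemma 5.5, this gives
$$\|\mu\|_\infty\le\exp(qN^C)\,\mathcal Q(\mu)^{c/N}\qquad\text{for }\|\mu\|_1\le2 .$$
Since $q\le2^{2t_*N+1}$, part (c) follows. ∎

### A.7 The sample-size threshold

*Proof of Theorem 6.1.* (a) With noise, the population loss is (1) with an extra factor $e^{-\varsigma^2\|\omega\|^2}$ inside the expectation. This factor is bounded below on the cube used in (7). So Lemma 5.5, and with it the second inequality of Theorem 5.1(a), holds for the noisy loss.

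Write $\widehat{\mathcal L}(P)=P^\top\widehat KP-2\hat b^\top P$. Each entry of $\widehat K$ and $\hat b$ is an average of $n$ i.i.d. variables in $[0,1]$. By Hoeffding's inequality, with probability $1-o(1)$, all $s^2+s$ entries are within $2N/\sqrt n$ of their means.

The mean of $\widehat{\mathcal L}(P)$ differs from the population loss by a term independent of $P$. Every minimizer thus has population loss at most $12N/\sqrt n\le\delta(t_*+\varepsilon/2)$. This proves (a).

(b) Apply Proposition 4.1(b) with $t=t_*-\varepsilon/2$ and $\tau\equiv1/(4\varsigma^2)$. For every $P^*$, it gives a $P$ with at most $s^{1-c}$ atoms. Let $\psi_x$ be the difference between the noisy output densities of $P$ and $P^*$ at input $x$. Gaussian integration gives
$$\mathbb E_x\|\psi_x\|_2^2=(4\pi\varsigma^2)^{-m/2}\,\mathcal Q(P-P^*)\le C^N\delta(t).$$
Use Cauchy–Schwarz on the box $\|y\|_\infty\le2^N$ and Gaussian tails outside it. Since $t_*\le\frac12$,
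$$\mathbb E_x\|\psi_x\|_1\le2^{CN^2}\sqrt{\delta(t)}+e^{-2^N}=o(1/n).$$

Round the weights of $P$ to multiples of $1/(ns^2)$, preserving the total mass and adding no atoms. This moves $P$ by $o(1/n)$ in total variation. The rounded distributions lie in a fixed family $\mathcal R$ of size at most $(s(ns^2+1))^{s^{1-c}}=e^{o(s)}$. So, uniformly in $P^*$, the law of the whole dataset is within $o(1)$ of its law under some member of $\mathcal R$.

Represent the prior as $P^*(A)=Z_A/\sum_BZ_B$, with i.i.d. standard exponential variables $Z_A$. For any fixed distribution $\widehat P$,
$$s\|P^*-\widehat P\|_1\ge\sum_A|Z_A-s\widehat P(A)|-\Big|\sum_AZ_A-s\Big| .$$
By convexity, the first sum has mean at least $s\,\mathbb E|Z-1|=2s/e$. Its centered terms are uniformly subexponential, because $\big||Z-\lambda|-\lambda\big|\le Z$ for $\lambda\ge0$. By Bernstein's inequality, the total variation ball of radius $1/e-\varepsilon$ around $\widehat P$ has prior mass at most $e^{-cs}$.

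Replace the law of the data by its approximation from $\mathcal R$, and bound that by the sum over all members of $\mathcal R$. In each term, the estimator is independent of $P^*$. Its error is therefore below $1/e-\varepsilon$ with probability at most $o(1)+|\mathcal R|e^{-cs}=o(1)$. ∎

### A.8 Edge probabilities and the energy distance

*Proof of Proposition 6.2.* Let $\mu=P-P^*$. The differences of the edge probabilities are entries of $M_1\mu$, so (a) is Lemma 5.5 with $k=1$.

For (b), write $y_A=\sigma(Ax)$. We use the identity
$$\|y\|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-\tau\|y\|^2}\big)\tau^{-3/2}d\tau .$$
Since $\sum_A\mu_A=0$, the energy distance at $x$ equals
$$-\sum_{A,B}\mu_A\mu_B\|y_A-y_B\|=\frac1{2\sqrt\pi}\int_0^\infty\sum_{A,B}\mu_A\mu_B\,e^{-\tau\|y_A-y_B\|^2}\,\tau^{-3/2}d\tau .$$
The integrand is nonnegative, because the Gaussian kernel is positive definite.

Let $r=N^{-2}$. By a union bound, on at least half of the cube $[-r,r]^m$, the first column $x'$ of $x$ satisfies $|v\cdot x'|\ge r3^{-N}/2$ for all nonzero $v\in\{0,\pm1\}^N$. This event has probability at least $N^{-CN}$. Since $\sigma'(0)\ne0$, on this event the points $y_A$ are separated by some $\lambda\ge C^{-N}$.

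For $\tau\ge\ln(2s)/\lambda^2$, the off-diagonal entries in each row of the Gaussian kernel matrix then sum to at most $\frac12$. So the double sum is at least $\|\mu\|_2^2/2$. Integrating over these $\tau$ and averaging over $x$ gives the lower bound $N^{-CN}\|\mu\|_2^2\ge N^{-CN}\|\mu\|_1^2/s$. ∎
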